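# Optimal Strong Gaussian Approximation of Constant Learning Rate SGD: Singular Noise and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst case accuracy with which a Gaussian process can follow the accumulated errors of stochastic gradient descent (SGD) when the constant learning rate $\gamma$ shrinks with the number of iterations $n$. For $\gamma\asymp n^{-1/2}$, Keslin and Wu (2026) obtain a maximal error of order $n^{1/4}$. We give a ridge regression with bounded data in which their Gaussian process cannot do better, and in which no Gaussian process, under any coupling, gets below $n^{1/8}$. For general learning rates the lower bound is $\min\{\sqrt{n\gamma},\gamma^{-1/4}\}$. When the noise has all moments, we attain this bound up to a factor $n^{o(1)}$ for every smooth strongly convex problem, with no condition on the noise covariance and with a burn in if $\gamma<n^{-2/3}$. The optimal exponent at the root-$n$ scaling is therefore $1/8$. The construction uses a mechanism from differential privacy to separate the linear fluctuations of SGD from the quadratic ones.

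## 1 Introduction

Averaging the iterates of SGD is a standard way to fit a model to a data stream. Let $G(\theta)=\mathbb E g(\theta,X)$ be smooth and strongly convex on $\mathbb R^d$, with minimizer $\theta^*$. Given i.i.d. data and a fixed starting point $\theta_0$, set
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k).$$
Simultaneous confidence intervals and boundary crossing probabilities depend on the whole path $m\mapsto\sum_{k\le m}(\theta_k-\theta^*)$. A strong approximation, in the sense of Komlós, Major and Tusnády (1975), couples this path with a Gaussian process and bounds their maximal difference.

For fixed $\gamma$ and noise with $p$ moments, the difference can be made $o_{\mathbb P}(n^{1/p})$ (Li, Lou, Richter and Wu, 2026). Keslin and Wu (2026) let $\gamma\to0$ as $n\to\infty$. Their main bound contains $\gamma^{-1/2}+\sqrt{n\gamma}$, which is at least $n^{1/4}$ however many moments exist. We show that part of this loss can be removed, and that the part
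$$r=r_{n,\gamma}=\min\{\sqrt{n\gamma},\ \gamma^{-1/4}\}$$
cannot.

The obstruction appears in a direction where the gradient noise vanishes at the optimum. The accumulated error in that direction can be a quadratic function of the path in the other directions. Over $K/\gamma$ iterations this function fluctuates by $\sqrt K$, while moving the other path by $\delta$ changes it by at most about $\delta K\sqrt\gamma$. A Gaussian process cannot obey such a quadratic relation. This suggests $\delta\gtrsim\min\{\sqrt K,(K\gamma)^{-1/2}\}$, and the best choice of $K\le n\gamma$ gives $r$.

### 1.1 Related work

The closest work is Keslin and Wu (2026). We use their assumptions, which allow a singular noise covariance, and their linearization. They prove upper bounds only.

Berkes, Liu and Wu (2014) obtained the rate $n^{1/p}$ for dependent scalar sequences. Li and Wu (2026) obtain it for vectors under sharp dependence conditions, allowing a singular long-run covariance. Their uniform results require common bounds on the dependence measure and on the positive eigenvalues, so they do not cover $\gamma\to0$. Their lower bounds come from slowly decaying dependence or heavy tails and concern Brownian approximation. Our example is bounded and contracts geometrically.

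Several lower bounds are known for stochastic approximation. Haque et al. (2026) treat a single iterate, and Belomestny, Naumov and Samsonov (2026) treat the final average. Li, Liang and Zhang (2026) treat scalar projections of the partial sum path under decreasing step sizes. These bounds measure the distance to a prescribed Gaussian law. Ours applies to every Gaussian process, so no correction of the mean or covariance removes it.

Our construction borrows the binary tree mechanism of Dwork et al. (2010) and Chan, Shi and Song (2011), the sequential coupling of Marton (1996), and the Föllmer drift as used by Lehec (2013). Conditioning on alternate blocks follows Berkes, Liu and Wu (2014). Moving errors into Gaussian increments and repairing the law by transport also appears in Li and Wu (2026).

## 2 Assumptions and notation

We write $|\cdot|$ for the Euclidean norm, or its supremum along a path, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

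**Assumption 1.** $G$ is $\mu$-strongly convex with a Lipschitz Hessian, and $\mathbb E\nabla g(\theta,X)=\nabla G(\theta)$.

**Assumption 2 (order $p$).** $\|\nabla g(\theta^*,X)\|_p<\infty$ and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L_p|\theta-\theta'|$.

The hypotheses of Theorem 3.1 of Keslin and Wu imply both assumptions with some $p>4$, since a bounded Hessian with a Lipschitz derivative is itself Lipschitz.

Put $\Delta_k=\theta_k-\theta^*$, $A=\nabla^2G(\theta^*)$, $Z_k=\nabla g(\theta^*,X_k)$ and $S=\operatorname{Cov}Z_k$. After a burn in of $b\ge0$ steps, the accumulated error is
$$P_m=\sum_{k=b+1}^{b+m}\Delta_k .$$
A Gaussian process $P^\diamond$ is any jointly Gaussian family $(P_m^\diamond)_{m\le n}$. Its mean and covariance may depend on $n$, $\gamma$ and the problem in any way.

## 3 Accumulated errors: a lower bound for every Gaussian process

In both examples the $X_k$ are independent uniform signs and $\theta_0=\theta^*$.

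**Example 1 (ridge regression).** Regress the constant response $2$ on $X$ and an intercept:
$$g(\theta,X)=\tfrac12(X\theta^{(1)}+\theta^{(2)}-2)^2+\tfrac12|\theta|^2 .$$
Here $\theta^*=(0,1)$, $A=2I$ and $S=\operatorname{diag}(1,0)$. Both assumptions hold at every order, with $L_p=3$.

**Example 2 (error and regret).** Take the scalar loss $g(\theta,X)=(\theta-X/2)^2$, for which $\theta^*=0$ and $S=1$. In this example only, let $P_m$ be the pair of accumulated error and regret:
$$P_m=\sum_{k=b+1}^{b+m}\big(\theta_k,\ G(\theta_k)-G(\theta^*)\big).$$

**Theorem 3.1 (Lower bound).** *There is an absolute constant $C$ with the following property. In either example, for all $n\ge1$, $b\ge0$, $0<\gamma\le1/4$ and $t>0$, every Gaussian process $P^\diamond$ and every coupling satisfy*
$$\mathbb P\Big\{\max_{m\le n}|P_m-P_m^\diamond|\le t\,r\Big\}\le C\,(t+r^{-1})^{1/12}.$$

*Proof outline.* Local averages of the first coordinate recover the second coordinate through a quadratic form. An accurate coupling would make a certain quadratic polynomial of $P^\diamond$ concentrate near zero. It would also force that polynomial to have a large variance, contradicting Gaussian anti-concentration. Appendix A gives the full proof.

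The starting point in Example 1 is unimportant. Each update contracts distances by $1-\gamma$, so changing $\theta_0$ moves $P$ by at most $|\Delta_0|$ once $b\ge\gamma^{-1}\log(1/\gamma)$. If there is no burn in and $n\gamma\gg\log(1/\gamma)$, one applies the theorem to the second half of the run.

The particular Gaussian process of Keslin and Wu faces a larger barrier.

**Proposition 3.2.** *In Example 1 with $b=0$, let $P^\diamond$ be the accumulated Gaussian process in Theorem 3.1 of Keslin and Wu. There is $c>0$ such that, if $\gamma\le c$ and $n\gamma\ge1/c$, every coupling satisfies*
$$\mathbb P\{|P_n-P_n^\diamond|\ge c\sqrt{n\gamma}\}\ge c .$$

Their rate $n^{1/4}$ at $\gamma\asymp n^{-1/2}$ is thus exact for their process.

## 4 Strong approximation at the optimal exponent

**Theorem 4.1 (Upper bound).** *Let Assumptions 1 and 2 hold with $p\ge4$. Let $1/n\le\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $\mu,p,L_p$, and let $0\le b\le n$. Put $w=n^{1/p}+(n\gamma)^{2/p}$.*

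*(a) For every fixed $\theta_0$ and $\epsilon>0$, there are a Gaussian process and a coupling with*
$$\max_{m\le n}|P_m-P_m^\diamond|=O_{\mathbb P}\big(n^\epsilon(w^{1/2}\gamma^{-1/4}+w)\big).$$

*(b) If $\theta_0=\theta^*$ or $b\ge2(\mu\gamma)^{-1}\log n$, the error $O_{\mathbb P}(n^{1/p}+\sqrt{n\gamma}\log^2n)$ is also attainable.*

*Proof outline.* Cut time into cells of length about $1/\gamma$. The driving noise is then a Brownian motion multiplied by about $\gamma^{-1/2}$, plus a sum of remainders that depend on it. With light tails, each remainder has size $n^{o(1)}$. We make a noisy record of their sum, accurate to $\delta$, whose log-likelihood is nearly insensitive to each Brownian coefficient. Moving the Brownian motion by $1/\delta$ then makes it independent of the record, and the record can be approximated separately. The total error is about $\gamma^{-1/2}/\delta+\delta$. Part (b) is the argument of Keslin and Wu with exact centering. Full proofs are in Appendices B and C.

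At $\gamma\asymp n^{-1/2}$, part (a) gives $n^{1/8+1/(2p)+\epsilon}$. This improves on $n^{1/4}$ for every $p>4$, hence under exactly the hypotheses of Keslin and Wu. Letting $p\to\infty$ and using Theorem 3.1 gives the optimal exponent.

**Corollary 4.2.** *Let $\gamma\asymp n^{-a}$ with $0<a<1$. If $a>2/3$, use the burn in $b=\lceil2(\mu\gamma)^{-1}\log n\rceil$, and otherwise let $b=0$. Consider the exponents $\chi$ such that every problem satisfying Assumptions 1 and 2 at all orders admits a Gaussian approximation with error $O_{\mathbb P}(n^\chi)$. Their infimum is*
$$\min\Big\{\frac a4,\ \frac{1-a}2\Big\}.$$
*It equals $1/8$ at $a=1/2$, and its largest value is $1/6$, at $a=2/3$.*

## 5 Burn in and Richardson–Romberg extrapolation

The two runs $(\theta_k(\gamma),\theta_k(2\gamma))$ form one SGD recursion in $\mathbb R^{2d}$, with loss $g(\theta,X)+2g(\theta',X)$. Its noise covariance is always singular. Theorem 4.1 applies to it, and hence to the extrapolation $2\theta_k(\gamma)-\theta_k(2\gamma)$.

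The table lists error exponents for $\gamma\asymp n^{-a}$ when all moments are finite. In the last three rows, part of the gain comes from choosing the Gaussian mean freely.

| Scheme | Range | Keslin and Wu | Theorem 4.1 | Theorem 3.1 |
|---|---|---|---|---|
| No burn in | $a=1/2$ | $1/4$ | $1/8$ | $1/8$ |
| Burn in | $1/2<a\le2/3$ | $1-a$ | $a/4$ | $a/4$ |
| Burn in | $2/3<a<1$ | $1-a$ | $(1-a)/2$ | $(1-a)/2$ |
| Extrapolation | $1/3<a<1/2$ | $\max\{a,1-3a/2\}$ | $a/4$ | not covered |

## 6 Discussion

Bounded data and a quadratic loss do not guarantee the KMT rate uniformly in the learning rate. The lower bound for accumulated errors alone uses a singular $S$. Example 2 shows that the same obstruction arises with nonsingular noise once regret is monitored as well.

We do not determine the factor $n^{o(1)}$, the best dependence on $p$, or a lower bound for the extrapolated run. The Gaussian process of Theorem 4.1 also depends on more than $A$ and $S$, and we do not address how to estimate it.

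## Appendix A. Lower bounds

We use two known inequalities.

- If $\mathbb E[Y\mid X]=0$ and $q\ge2$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ (Pinelis, 1994; Rio, 2009).
- A polynomial $\Phi$ of degree at most two in jointly Gaussian variables satisfies $\mathbb P\{|\Phi|\le x\}\le C(x/\|\Phi\|_2)^{1/2}$, with $C$ absolute (Carbery and Wright, 2001).

### A.1 The quadratic relation

Let $\rho=1-2\gamma$. Write $\Delta_k=(u_k,v_k)$ in Example 1 and $z_k=\theta_k$ in Example 2, driven by the same signs. All three sequences start at zero, and
$$u_k=\rho u_{k-1}+\gamma X_k(1-v_{k-1}),\qquad v_k=\rho v_{k-1}-\gamma X_ku_{k-1},\qquad z_k=\rho z_{k-1}+\gamma X_k .$$
For martingale differences $d_j$, Rio's inequality gives $\|\gamma\sum_{j\le k}\rho^{k-j}d_j\|_4\le\sqrt\gamma\max_j\|d_j\|_4$. By induction,
$$\|z_k\|_4\le\sqrt\gamma,\qquad\|u_k\|_4\le2\sqrt\gamma,\qquad\|v_k\|_4\le2\gamma,\qquad\|u_k-z_k\|_4\le2\gamma^{3/2}.\tag{1}$$
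Also $\mathbb Ez_k^2=\gamma(1-\rho^{2k})/(4-4\gamma)$. This is at most $\gamma/3$, and it is at least $\gamma/5$ when $k\ge1/\gamma$.

Summing the recursions for $v_{k+1}$ and $z_{k+1}^2$ over $b<k\le b+L$ gives
$$\sum v_k=-\frac12\sum X_{k+1}u_k-\frac{v_{b+L+1}-v_{b+1}}{2\gamma},\tag{2}$$
$$(1-\gamma)\sum z_k^2=\frac\rho2\sum X_{k+1}z_k+\frac{\gamma L}4-\frac{z_{b+L+1}^2-z_{b+1}^2}{4\gamma}.$$
By (1), both boundary terms are bounded in $L^2$, and $\|u_k-\rho z_k/(1-\gamma)\|_2\le C\gamma^{3/2}$. Hence, for $L\le\gamma^{-3/2}$,
$$\Big\|\sum z_k^2+\sum v_k-\frac{\gamma L}{4(1-\gamma)}\Big\|_2\le C .$$

Let $z=(z_{b+1},\dots,z_{b+L})$, and let $u\in\mathbb R^L$ be the vector of increments of the first coordinate of $P$. We have shown that in both examples, for a sign $s$ and a deterministic number $c_0$,
$$\|u-z\|_2\le2\gamma^{3/4},\qquad\big\||z|^2-sP_L^{(2)}-c_0\big\|_2\le C .\tag{3}$$
In Example 2 both left sides are zero, with $s=1$ and $c_0=0$.

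### A.2 Proof of Theorem 3.1

Put $\eta^2=2(t+r^{-1})$. We may assume $\eta\le1/100$. Then $r\ge2\eta^{-2}$ and $\gamma\le r^{-4}\le\eta^8$. Let $h=\lfloor\eta/\gamma\rfloor$, let $L$ be the largest multiple of $h$ not exceeding $\min\{n,\gamma^{-3/2}\}$, and put $K=\gamma L$. Then $r^2/2\le K\le r^2$, so
$$\eta/2\le\gamma h\le\eta,\qquad K\ge\eta^{-4},\qquad K\sqrt\gamma\le1,\qquad tr\le\eta^2\sqrt K .$$

*Step 1: local averages recover $|z|^2$.* Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ that averages over consecutive blocks of length $h$, and put $V=\Pi z$. Write $z=TX$, where $X$ is the vector of signs. Then $\|T\|\le\gamma/(1-\rho)=1/2$, and
$$|z|^2-|V|^2=X^\top MX,\qquad M=T^\top(I-\Pi)T .$$
Since $z_k-z_{k-1}=\gamma(X_k-2z_{k-1})$, the linear map from $X$ to these differences has norm at most $2\gamma$. The discrete Poincaré inequality on each block gives $\|M\|\le(2\gamma h)^2\le4\eta^2$.

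For $|k-j|<h$ we have $\mathbb E(z_k-z_j)^2\le(2\gamma h)^2\gamma/3+\gamma^2h\le3\eta\gamma$. Thus $\operatorname{tr}M\le3\eta K$, and
$$\operatorname{Var}(X^\top MX)\le2\|M\|_F^2\le2\|M\|\operatorname{tr}M\le24\eta^3K .$$
Next, $K/10\le\mathbb E|z|^2\le K/3$, so $0.07K\le\mathbb E|V|^2\le K/3$. The same variance bound gives $\operatorname{Var}|V|^2\le K/6$. Finally, $\mathbb E\langle V,e\rangle^2\le1/4$ for every unit vector $e$.

*Step 2: transfer to the Gaussian process.* Set $P_0^\diamond=0$. Let $V^\diamond\in\mathbb R^L$ be constant on each block, with value $h^{-1}$ times the increment of the first coordinate of $P^\diamond$ over that block. Choose a unit vector $e$ whose span contains $\mathbb EV^\diamond$.

By Step 1, (3) and Chebyshev's inequality, the following bounds all hold outside an event of probability $C\eta$:
$$\sqrt K/4\le|V|\le\sqrt K,\qquad|\langle V,e\rangle|\le\sqrt K/16,\qquad|u-z|\le\eta,$$
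$$\big||V|^2+\operatorname{tr}M-sP_L^{(2)}-c_0\big|\le2\eta\sqrt K .$$
Let $\Omega$ be the event that they hold and $\max_m|P_m-P_m^\diamond|\le tr$. Put $\pi=\mathbb P(\Omega)$. On $\Omega$,
$$|V^\diamond-V|\le\frac{2tr\sqrt L}h+\eta\le4\eta K\sqrt\gamma+\eta\le5\eta .$$
Therefore the quadratic polynomial
$$\Phi=|V^\diamond|^2+\operatorname{tr}M-sP_L^{\diamond(2)}-c_0$$
satisfies $|\Phi|\le14\eta\sqrt K$ on $\Omega$.

*Step 3: anti-concentration.* On $\Omega$ we also have
$$|V^\diamond-\mathbb EV^\diamond|\ge|V|-|\langle V,e\rangle|-5\eta\ge\sqrt K/8 .$$
Hence $\operatorname{Cov}V^\diamond$ has trace at least $\pi K/64$. Its rank is at most $L/h\le2K/\eta$. The second Hermite component of $\Phi$ comes only from $|V^\diamond|^2$, so
$$\mathbb E\Phi^2\ge2\|\operatorname{Cov}V^\diamond\|_F^2\ge\frac{2(\pi K/64)^2}{2K/\eta}=\frac{\pi^2\eta K}{64^2}.$$
If $\pi>0$, the Carbery–Wright inequality gives $\pi\le C(\sqrt\eta/\pi)^{1/2}$, that is, $\pi\le C\eta^{1/6}$. The probability in the theorem is at most $\pi+C\eta$. ∎

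### A.3 Proof of Proposition 3.2

In Example 1 the objective is quadratic, $\Delta_0=0$, $A=2I$ and $S=\operatorname{diag}(1,0)$. The second coordinate of the process of Keslin and Wu is therefore identically zero.

By (2), $P_n^{(2)}$ equals $-\frac12\sum X_{k+1}u_k$ up to a term bounded in $L^4$. By (1) and the lower bound on $\mathbb Ez_k^2$, this martingale has $L^2$ norm at least $c\sqrt{n\gamma}$ and $L^4$ norm at most $C\sqrt{n\gamma}$. The Paley–Zygmund inequality finishes the proof. ∎

## Appendix B. Decoupling a Brownian motion from its local functionals

### B.1 Conventions

All objects may depend on $n$, and all sums and maxima run over at most a power of $n$ indices. Write $Y\prec a$ if $\|Y\|_q\le C_{q,\epsilon}n^\epsilon a$ for all $q\ge2$ and $\epsilon>0$. The constants in each conclusion depend only on $d$ and on the constants in the hypotheses, so they are uniform over indices.

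The relation $\prec$ survives conditional expectations, maxima, and sums of $O(\log n)$ terms. It implies that $\{|Y|>n^\epsilon a\}$ has probability below every power of $n$. Such events can be ignored, since all our variables have polynomially bounded moments. It suffices to construct a coupling for each $(q,\epsilon)$, because letting $q\to\infty$ and $\epsilon\to0$ slowly gives one coupling for all. New variables are always drawn with fresh randomness.

We use two more known results.

**(R)** If $Y_j\prec1$ are centered and 1-dependent, then $\sum Y_j\prec1+(\sum\mathbb E|Y_j|^2)^{1/2}$. This is Rosenthal's inequality applied to the even and odd terms.

**(Z)** Let $Y_j\in\mathbb R^d$ be independent and centered, with $|Y_j|\le\tau$. For each $x>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $x$ with probability at most $C_de^{-x/(C_d\tau)}$ (Zaitsev, 1987, with Strassen's coupling theorem).

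An *array* consists of three things:

- i.i.d. cells $(\omega_i)_{i\in\mathbb Z}$ in a standard Borel space;
- an environment $e_i=e(\omega_i)$, generating a $\sigma$-field $\mathcal E$;
- vectors $W_i=W(\omega_{i-1},\omega_i)\in\mathbb R^d$ with $W_i\prec1$ and $\mathbb E[W_i\mid\mathcal E]=0$.

A *Gaussian walk* has i.i.d. centered Gaussian steps. We will improve the following statement by induction on $\alpha$.

**$\mathsf K(\alpha)$.** *For every array and every $N$, there is a Gaussian walk $U$, independent of $\mathcal E$, with $\max_{t\le N}|\sum_{i=1}^tW_i-U(t)|\prec N^\alpha$.*

By (R), $\mathsf K(1/2)$ holds with $U=0$.

Two normalizations will be useful. First, let $\phi(\omega_{i-1})=\mathbb E[W_i\mid\omega_{i-1}]$. Replacing $W_i$ by $W_i-\phi(\omega_{i-1})+\phi(\omega_i)$ gives an array of martingale differences and changes the partial sums by $\prec1$. The new terms have covariance $\Sigma=\lim t^{-1}\operatorname{Cov}\sum_{i=1}^tW_i$.

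Second, the walk in $\mathsf K(\alpha)$ may be taken to have step covariance $\Sigma$. To see this, use the martingale version. Couple $U$ with another walk so that the pairs of steps are i.i.d. Gaussian with the covariance of $N^{-1/2}(\sum_{i=1}^NW_i,\ U(N))$. The two walks then differ by $\prec N^\alpha$.

### B.2 Two coupling lemmas

**Lemma B.1.** *Let $\beta=(\beta_j)$ be finitely many independent standard Gaussian vectors or standard Brownian bridges, independent of a $\sigma$-field $\mathcal H$. Let $O$ have a positive conditional density given $(\beta,\mathcal H)$. Suppose that changing one $\beta_j$ changes its logarithm at $o$ by at most $\kappa(o)$. Then there is a copy $\beta'$ of $\beta$, independent of $(\mathcal H,O)$, with*
$$\|\beta_j-\beta_j'\|_q\le C_q\|\kappa(O)\|_{2q}.$$

*Proof.* First let $f$ be a density on Wiener space with $e^{-\kappa}\le f\le e^\kappa$ and $\kappa\le1$. Write $f_t=\mathbb E[f\mid\mathcal F_t]=1+\int_0^tf_sa_s\cdot dB_s$. Under the measure with density $f$, the process $B'=B-\int a_s\,ds$ is a Brownian motion, and
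$$|B-B'|^2\le\int_0^1|a_s|^2ds\le e^{2}\langle f\rangle_1 .$$
The Burkholder–Davis–Gundy inequality and $|f-1|\le2\kappa$ give $\|B-B'\|_q\le C_q\kappa$ under that measure. Taking endpoints or bridges gives the same coupling bound for the law of $\beta_j$.

Now condition on $(\mathcal H,O)$. By Bayes' formula, the law of $\beta_j$ given the earlier coordinates has a density between $e^{-\kappa(O)}$ and $e^{\kappa(O)}$ relative to its original law. If $\kappa(O)\le1$, apply the coupling above to each $j$ in turn. Each $\beta_j'$ has the original law given $(\mathcal H,O)$ and all earlier $\beta_i,\beta_i'$.

If $\kappa(O)>1$, take an independent copy. By Cauchy–Schwarz, this event contributes at most $C_q\mathbb P\{\kappa(O)>1\}^{1/(2q)}\le C_q\|\kappa(O)\|_{2q}$. ∎

**Lemma B.2.** *For an array, $T=\sum_{i=2}^LW_i$ is within $\prec1$ of a centered Gaussian vector independent of $\mathcal E$. This vector is built from $\omega_1,\dots,\omega_L$ and fresh randomness.*

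*Proof.* We first prove a claim. Let $Y_j\prec1$ be conditionally independent and centered given a $\sigma$-field $\mathcal H$, and suppose that their conditional laws form a 1-dependent sequence. Then $\sum Y_j$ is within $\prec1$ of a centered Gaussian vector independent of $\mathcal H$.

Truncating at $n^\epsilon$, recentering conditionally and rescaling, we may assume $|Y_j|\le1$. Let $V_j=\operatorname{Cov}(Y_j\mid\mathcal H)$, $\Gamma=I+\sum V_j$ and $\bar\Gamma=\mathbb E\Gamma$. Apply (Z) conditionally and add an independent $N(0,I)$ vector. This gives a vector $\zeta$ within $\prec1$ of the sum, with conditional law $N(0,\Gamma)$.

Let $R\succ0$ solve $R\bar\Gamma R=\Gamma$, and put $E=R-I$. Then $\zeta'=R^{-1}\zeta$ is $N(0,\bar\Gamma)$ and independent of $\mathcal H$, and $\zeta-\zeta'=E\zeta'$. Since $\Gamma-\bar\Gamma=R\bar\Gamma E+E\bar\Gamma$ and $E^2R\succeq0$,
$$\operatorname{tr}\{(\Gamma-\bar\Gamma)E\}\ge\|E\bar\Gamma^{1/2}\|_F^2 .$$
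Cauchy–Schwarz then gives $\|E\bar\Gamma^{1/2}\|_F\le\|(\Gamma-\bar\Gamma)\bar\Gamma^{-1/2}\|_F$.

If $v$ is a unit eigenvector of $\bar\Gamma$ with eigenvalue $\lambda\ge1$, then $\sum\mathbb E|V_jv|^2\le\sum\mathbb E\,v^\top V_jv\le\lambda$. By (R), $(\Gamma-\bar\Gamma)v\prec\sqrt\lambda$. Thus $\zeta-\zeta'\prec1$, proving the claim.

Now put $W_1=W_{L+1}=0$ and $\mathcal H=\mathcal E\vee\sigma(\omega_j:j\text{ even})$. Apply the claim given $\mathcal H$ to
$$T-\mathbb E[T\mid\mathcal H]=\sum_{j\text{ odd}}\big(W_j+W_{j+1}-\mathbb E[W_j+W_{j+1}\mid\mathcal H]\big).$$
Apply it again, given $\mathcal E$, to $\mathbb E[T\mid\mathcal H]=\sum_{j\text{ even}}\mathbb E[W_j+W_{j+1}\mid\mathcal H]$. The $j$th term here is a function of $(e_{j-1},\omega_j,e_{j+1})$, so the hypotheses hold.

The first Gaussian vector is independent of $\mathcal H$. The second is built from $\mathcal H$ and is independent of $\mathcal E$. Their sum has the required properties. ∎

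### B.3 The decoupling theorem

**Theorem B.3.** *Assume $\mathsf K(\alpha)$. Consider an array in which each $\omega_i$ carries a standard $d$-dimensional Brownian path on $[0,1]$, independent of $e_i$. Concatenate these paths into a Brownian motion $B$, with cell $i$ on $[i-1,i]$ and $B(0)=0$.*

*For $1\le\delta\le n$, there are a Brownian motion $B'$, a Gaussian walk $U$ and a deterministic matrix $D\prec1$ such that $B'$, $U$ and $\mathcal E$ are independent, and*
$$\sup_{0\le t\le N}|B(t)-B'(t)|\prec\delta^{-1},\qquad\max_{t\le N}\Big|\sum_{i=1}^tW_i-DB'(t)-U(t)\Big|\prec\delta+N^\alpha .$$

*Proof.* We may assume that $N$ is a power of two and that the $W_i$ are martingale differences. Let $\xi_i=B(i)-B(i-1)$ and $D=\mathbb EW_i\xi_i^\top$, and replace $W_i$ by $W_i-D\xi_i$. Then $W_i$ is uncorrelated with $\xi_{i-1}$ and $\xi_i$. Let $\Sigma=\operatorname{Cov}W_i$.

Let $\mathcal G_{-1}$ be generated by all cells. For $k\ge0$, let $\mathcal G_k$ be generated by $\mathcal E$ and the values of $B$ at multiples of $2^k$. Put
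$$F_k(t)=\sum_{i=1}^t\mathbb E[W_i\mid\mathcal G_k].$$

*Step 1: conditional means are small.* Let $m=2^k$, let $I$ be an interval of at most $2m$ indices, and let $v$ be a unit vector. With $\sigma=|\Sigma^{1/2}v|$, we claim
$$\sum_{i\in I}\mathbb E[v\cdot W_i\mid\mathcal G_k]\prec\sigma+m^{-1/2},\qquad\Big\|\sum_{i\in I}\mathbb E[v\cdot W_i\mid\mathcal G_k]\Big\|_2\le C\sigma .\tag{4}$$

Given $\mathcal E$, expand $\mathbb E[v\cdot W_i\mid\mathcal G_0]$ in Hermite polynomials of $(\xi_{i-1},\xi_i)$. There is no constant term. Each homogeneous component has conditional $L^2$ norm at most $\sigma_i=\mathbb E[(v\cdot W_i)^2\mid\mathcal E]^{1/2}$, which is a function of $(e_{i-1},e_i)$.

The maximal correlation between $(\xi_{i-1},\xi_i)$ and the increments of $B$ over blocks of length $m$ is at most $\sqrt{2/m}$. By Gaussian hypercontractivity (Janson, 1997, Chapters 4–5), conditioning on $\mathcal G_k$ maps the component of degree $s$ to a variable whose $L^q$ norm given $\mathcal E$ is at most $(2q/m)^{s/2}\sigma_i$.

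For $m\ge8q$, the degrees $s\ge2$ therefore contribute at most $(4q/m)\sum_{i\in I}\sigma_i$ to this conditional norm. The quantity $m^{-1}\sum_{i\in I}\sigma_i$ has $L^2$ norm at most $2\sigma$, and it is $\prec\sigma+m^{-1/2}$ by (R). For $m<8q$, the required $L^q$ bounds are immediate.

The linear component is $c_i\cdot\xi_{i-1}+c_i'\cdot\xi_i$. Its coefficients are centered functions of $(e_{i-1},e_i)$, bounded by $\sigma_i$. Conditioning on $\mathcal G_k$ replaces each $\xi_i$ by $m^{-1/2}$ times the standardized increment of its block. At most four blocks are involved, and within each the coefficients sum to $\prec1+\sqrt m\,\sigma$ by (R). Their sum also has $L^2$ norm at most $C\sqrt m\,\sigma$. This proves (4).

*Step 2: a chain of intermediate processes.* Let $\Sigma_k=\lim t^{-1}\operatorname{Cov}(F_{-1}(t)-F_k(t))$. By orthogonality, $\Sigma_k-\Sigma_{k-1}$ is the limiting covariance of $F_{k-1}-F_k$, and $\Sigma-\Sigma_k$ is that of $F_k$. The increments of $F_k$ over blocks of length $2^k$ are 1-dependent, so (4) gives
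$$0\preceq\Sigma-\Sigma_k\preceq C2^{-k}\Sigma .\tag{5}$$

For $k\ge0$, *stage $k$* consists of an environment, a Brownian motion $B$ and a Gaussian walk $U_k$ with step covariance $\Sigma_k$, all independent. Its *output* is $F_k+U_k$. Stage $-1$ is the given array, with $U_{-1}=0$.

We will couple stage $k-1$ with stage $k$ so that the environment is unchanged, $B$ moves by $\prec1/\delta$, and the output moves by $\prec\delta+N^\alpha$. This proves the theorem: there are $O(\log n)$ stages, and $F_k\prec1$ on $[0,N]$ when $2^k=N$.

Fix $k\ge0$ and put $h=2^k$. Let $Y_j$ be the increment of $F_{k-1}-F_k$ over the $j$th block of length $h$. By (4), partial increments inside a block are $\prec1$. By (4) and (5), for every unit vector $v$,
$$v\cdot Y_j\prec|\Sigma_{k-1}^{1/2}v|+h^{-1/2}.\tag{6}$$
For bounded $h$, this only says that $Y_j\prec1$.

For $k\ge1$, let $\beta_j$ be the difference of the increments of $B$ over the two halves of block $j$, divided by $\sqrt h$. For $k=0$, let $\beta_j$ be the Brownian bridge in cell $j$. Only $0\le j\le N/h$ matters.

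Let $\Pi$ project onto the eigenspaces of $\Sigma_{k-1}$ with eigenvalues at least $1/h$. Let $\mathcal H$ be generated by $\mathcal G_k$ and $(I-\Pi)U_{k-1}$. For $k=0$, represent $\omega_i$ as a function of $(e_i,\xi_i,\beta_i)$ and an independent uniform variable, and include these uniform variables in $\mathcal H$.

In all cases $\beta$, $\mathcal H$ and $\Pi U_{k-1}$ are independent. Given $\mathcal H$, changing $\beta_j$ affects only $Y_j$ and $Y_{j+1}$.

*Step 3: a noisy record of the output.* Let $\tau=n^\epsilon$, and let $[x]_a$ denote the projection of $x$ onto the ball of radius $a$. The record $O$ has two parts.

For the directions of small variance, record for each dyadic interval $J$ of block indices
$$O_J=\sum_{j\in J}[(I-\Pi)Y_j]_{\tau/\sqrt h}+\delta\zeta_J .$$
The $\zeta_J$ are independent, with density proportional to $e^{-|x|}$. Each index lies in $O(\log n)$ intervals. Changing one $\beta_j$ therefore changes the log-density by at most $C\tau\log n/(\delta\sqrt h)$.

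For the other directions, let $y_j=\Sigma_{k-1}^{-1/2}\Pi Y_j$. Let $\nu_i$ be the steps of $\Sigma_{k-1}^{-1/2}\Pi U_{k-1}$, which are standard Gaussian in the range of $\Pi$. Group the blocks into windows of $K=\lceil\delta^2\rceil$ blocks. For a complete window $J$ put
$$T_J=\Big[\sum_{j\in J}[y_j]_\tau\Big]_{\tau\sqrt K},$$
and put $T_J=0$ for an incomplete last window. For each cell $i$ in window $J$, record
$$O_i'=\nu_i+T_J/(Kh).$$
Let $\bar O_J$ be the sum of the $O_i'$ over the window, so that $\bar O_J\prec\tau\sqrt{Kh}$. The log-density depends on $T_J$ only through
$$\big(\langle T_J,\bar O_J\rangle-\tfrac12|T_J|^2\big)/(Kh).$$
Changing one $\beta_j$ changes at most two of the $T_J$, each by at most $4\tau$. The log-density thus changes by at most $8\tau(\max_J|\bar O_J|+\tau\sqrt K)/(Kh)$.

The two parts are conditionally independent given $(\beta,\mathcal H)$. So Lemma B.1 applies to $O$, with
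$$\kappa(O)\prec\tau^2/(\delta\sqrt h).\tag{7}$$

By (6) and (R), none of the projections is active outside a negligible event. Every initial segment of blocks is a union of $O(\log n)$ dyadic intervals, so the $O_J$ determine $(I-\Pi)(F_{k-1}-F_k)$ up to $\prec\delta$. The partial sums of $\Sigma_{k-1}^{1/2}O_i'$ equal $\Pi(U_{k-1}+F_{k-1}-F_k)$ at the ends of complete windows, and are within $\prec\tau\delta$ of it elsewhere.

Hence there is an $(\mathcal H,O)$-measurable path $\widehat F$ such that, on $[0,N]$,
$$\widehat F-(F_{k-1}+U_{k-1})\prec\tau\delta .\tag{8}$$

*Step 4: resampling.* The $Y_j$ form an array with environment $\sigma$-field $\mathcal G_k$. Apply $\mathsf K(\alpha)$ with the exact covariance, and fill in the blocks with independent Gaussian bridges. This gives a Gaussian walk with step covariance $\Sigma_k-\Sigma_{k-1}$. It is independent of $(\mathcal G_k,U_{k-1})$ and within $\prec N^\alpha$ of $F_{k-1}-F_k$.

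Add this walk to $U_{k-1}$ and call the result $U_k$. Then $U_k$ is independent of $\mathcal G_k$, and by (8),
$$\widehat F-(F_k+U_k)\prec\tau\delta+N^\alpha .\tag{9}$$

Take $\beta'$ from Lemma B.1. Draw $U_k'$ afresh from the conditional law of $U_k$ given $(\mathcal H,O)$. Then $(\mathcal H,O,U_k')$ has the same law as $(\mathcal H,O,U_k)$. In particular, $U_k'$ is independent of $\mathcal G_k$ and satisfies (9). Moreover, $\beta'$ is independent of $(\mathcal H,O,U_k')$.

Replace $\beta$ by $\beta'$ in the midpoint construction of $B$. Keep the values at multiples of $h$. Keep also all finer coefficients, which are independent of the variables just used. The new path is a Brownian motion, and together with the environment and $U_k'$ it has the law of stage $k$. The function $F_k$ is unchanged.

By (7), $B$ has moved by at most $\sqrt h\max_j|\beta_j-\beta_j'|\prec\tau^2/\delta$. By (8) and (9), the output has moved by $\prec\tau\delta+N^\alpha$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

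**Corollary B.4.** *$\mathsf K(0)$ holds. Hence Theorem B.3 holds unconditionally, with errors $\delta^{-1}$ and $\delta$.*

*Proof.* Assume $\mathsf K(\alpha)$, and group the cells of an array into blocks of length $L$. Apply Lemma B.2 separately in each block. The $j$th block sum becomes $\Lambda\xi_j+W_j'$, where $\xi_j$ is standard Gaussian and independent of the environment, $\Lambda\prec\sqrt L$ is deterministic, and $W_j'\prec1$. Extend each $\xi_j$ to a Brownian path by an independent bridge.

With the blocks as cells, $(W_j')$ satisfies the hypotheses of Theorem B.3. Take $\delta=1$. The Gaussian walk $(\Lambda+D)B'(j)+U(j)$ is independent of $\mathcal E$ and follows the original sums at block ends within $\prec\sqrt L+(N/L)^\alpha$. Filling in the blocks costs $\prec\sqrt L$.

Choosing $L=\lceil N^{2\alpha/(1+2\alpha)}\rceil$ proves $\mathsf K(\alpha/(1+2\alpha))$. Starting from $\alpha=1/2$, we obtain $\mathsf K(1/(2s))$ for every integer $s\ge1$. This gives $\mathsf K(0)$. ∎

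## Appendix C. Proof of Theorem 4.1

We use the theorem of Götze and Zaitsev (2009), in the form of Lemma C.1 of Keslin and Wu. For each $\ell$, the partial sums of $Z_1,\dots,Z_\ell$ can be coupled with those of i.i.d. $N(0,S)$ vectors so that the maximal difference has $L^p$ norm at most $C\ell^{1/p}$.

### C.1 Linearization

For $\gamma\le\mu/L_p^2$, two runs on the same data satisfy
$$\|\theta_k-\theta_k'\|_2\le(1-\mu\gamma)^{k/2}\|\theta_0-\theta_0'\|_2 .\tag{10}$$
Let $x_k$ be gradient descent on $G$ started at $\theta_0$, and put $y_k=\theta_k-x_k$. For small $\gamma_0$, Rio's inequality gives
$$\|y_k\|_p^2\le(1-\mu\gamma)^2\|y_{k-1}\|_p^2+(p-1)\gamma^2(C+2L_p\|y_{k-1}\|_p)^2\le(1-\mu\gamma)\|y_{k-1}\|_p^2+C'\gamma^2 .$$
Hence $\|y_k\|_p\le C\sqrt\gamma$.

With $A_k=\nabla^2G(x_{k-1})$, write
$$\nabla g(\theta_{k-1},X_k)=\nabla G(x_{k-1})+A_ky_{k-1}+\zeta_k+R_k,\qquad\zeta_k=\nabla g(x_{k-1},X_k)-\nabla G(x_{k-1}).$$
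The $\zeta_k$ are independent, centered and bounded in $L^p$. The remainder $R_k$ is a martingale difference with $L^p$ norm at most $C\sqrt\gamma$, plus a Taylor remainder with $L^{p/2}$ norm at most $C\gamma$.

Put $\ell=\lceil\gamma^{-1}\log^2n\rceil$. By the inequalities of Doob and Rio, for every $s$,
$$\Big\|\max_{m\le\ell}\Big|\sum_{k=s+1}^{s+m}R_k\Big|\Big\|_{p/2}\le C(\sqrt{\ell\gamma}+\ell\gamma)\le C\log^2n .\tag{11}$$

Finally, let $H_m=\sum_{k\le m}\{\nabla g(\theta_{k-1},X_k)-A\Delta_{k-1}\}$ and $Q=I-\gamma A$. As in Lemma C.2 of Keslin and Wu,
$$\sum_{k\le m}\Delta_k=\sum_{k\le m}Q^k\Delta_0-\gamma\sum_{j\le m}Q^{m-j}H_j .$$
This is an affine function of $H$, with Lipschitz constant at most $1/\mu$ in the supremum norm. It therefore suffices to approximate $H$. Since $b\le n$, doubling the horizon reduces the problem to $b=0$.

For a run started at $\theta^*$, the increments of $H$ are exactly $Z_k+R_k$. Call the times in $(i\ell,(i+1)\ell]$ cell $i$, for $0\le i\le N=\lfloor n/\ell\rfloor$.

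### C.2 Part (a)

Put $\bar w=n^\epsilon w$.

*The initial cell.* Let $E_m=\sum_{k\le m}(\zeta_k+R_k)$. Then
$$y_k+\gamma E_k=(I-\gamma A_k)(y_{k-1}+\gamma E_{k-1})+\gamma^2A_kE_{k-1}.$$
Thus $y$ is a linear function of $E$ with norm at most $C\gamma$. Up to a deterministic path,
$$H_m=E_m+\sum_{k\le m}(A_k-A)y_{k-1}.$$
On cell $0$, $H$ is therefore an affine function of $E$ with Lipschitz constant $C\log^2n$. By (11), it remains to approximate $\sum\zeta_k$.

With probability tending to one, $|\zeta_k|\le\bar w$ for all $k\le\ell$. Truncate at that level and subtract the means, which go into the mean of the Gaussian process. Apply (Z) independently on blocks of length $L=\lceil\bar w\sqrt\ell\rceil$, and hold the centered Gaussian process constant between block ends.

The block errors are independent, centered and $\prec\bar w$. By (R), their partial sums are $\prec\bar w\sqrt{\ell/L}+\bar w$, and oscillations inside blocks are $\prec\sqrt L+\bar w$. Both bounds are at most a constant times
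$$\bar w^{1/2}\ell^{1/4}+\bar w .\tag{12}$$

*The remaining cells.* In cell $i\ge1$, replace the iterates by those of a run restarted at $\theta^*$ at time $(i-1)\ell$. By (10), this changes $H$ by at most $Cne^{-\mu\log^2n/2}$ in $L^2$.

Apply the Götze–Zaitsev coupling separately in each cell. Let $\omega_i$ consist of the data of cell $i$ and the resulting standard Brownian path $B_i$ on $[0,1]$. The increment of $H$ over the first $m$ steps of cell $i$ is now
$$\sqrt\ell\,S^{1/2}B_i(m/\ell)+\Psi_m(\omega_{i-1},\omega_i),$$
where the function $\Psi$ does not depend on $i$. By the coupling bound and (11),
$$\max_{1\le i\le N}\max_{m\le\ell}|\Psi_m(\omega_{i-1},\omega_i)|=O_{\mathbb P}\big((N\ell)^{1/p}+N^{2/p}\log^2n\big)=o_{\mathbb P}(\bar w).$$
In cell $1$, replace $\omega_0$ by an independent copy, at a cost of $o_{\mathbb P}(\bar w)$. The cells $i\ge1$ are then independent of the initial cell.

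Truncate $\Psi_\ell(\omega_{i-1},\omega_i)$ at $\bar w$, subtract its mean and divide by $\bar w$. This gives an array $(W_i)$ with trivial environment. With probability tending to one, the truncation changes nothing.

Apply Corollary B.4 with $\delta=1+(\sqrt\ell/\bar w)^{1/2}$. Up to a deterministic path, $m\mapsto H_{\ell+m}-H_\ell$ is followed by the Gaussian process
$$\sqrt\ell\,S^{1/2}B'(m/\ell)+\bar w\big\{DB'(\lfloor m/\ell\rfloor)+U(\lfloor m/\ell\rfloor)\big\}.$$
The additional error is $\prec\sqrt\ell/\delta+\bar w\delta$, which again has the order (12).

The Gaussian processes built for the initial cell and for the remaining cells are independent, so their concatenation is Gaussian. Since $\epsilon$ is arbitrary, (a) follows. ∎

### C.3 Part (b)

Let $\theta_0=\theta^*$, so that $H_m=\sum_{k\le m}Z_k+\sum_{k\le m}R_k$. The first sum is within $O_{\mathbb P}(n^{1/p})$ of a Gaussian walk.

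In the second sum, restart the runs as above. The cell totals become 1-dependent, with $L^2$ norm at most $C\log^2n$. Put their means into the Gaussian process. Doob's inequality, applied to the even and odd cells, bounds the centered partial sums by $O_{\mathbb P}(\sqrt{n\gamma}\log^2n)$. By (11), the same bound holds for the largest oscillation inside a cell.

If instead $b\ge2(\mu\gamma)^{-1}\log n$, compare with the run started at $\theta^*$. By (10), the maximal difference between the two accumulated errors has $L^2$ norm at most $2|\Delta_0|/(\mu\gamma n)=O(1)$. ∎
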